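# Testing Monotonicity of Boolean Functions with $O(\sqrt n\log n/\epsilon)$ Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a tester for monotonicity of functions $f:\{0,1\}^n\to\{0,1\}$ that makes $O(\sqrt n\log n/\epsilon)$ queries, for every distance parameter $\epsilon$. It has one-sided error and asks its queries in two batches. The best previous bounds were $O(n/\epsilon)$ and $\tilde O(\sqrt n/\epsilon^2)$.

For $2^{-n/3}\le\epsilon\le c/\sqrt n$, where $c>0$ is a small constant, we show that every tester needs $\Omega(\sqrt n/\epsilon)$ queries and every non-adaptive tester needs $\Omega(n/\epsilon)$, even with two-sided error. In this range our tester is optimal up to a logarithmic factor, and adaptivity saves a factor of nearly $\sqrt n$.

We also treat functions on $\{0,1\}^n$ with $r$ ordered values. For $2^{-n/3}\le\epsilon=o(1)$, the query complexity is $\min\{n,r\sqrt n\}/\epsilon$ up to a factor $n^{o(1)}$. In the same range the non-adaptive query complexity is $\min\{n,r\sqrt n/\epsilon\}/\epsilon$ up to a factor $\mathrm{polylog}(n)$.

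## 1 Introduction

A function $f:\{0,1\}^n\to\{0,\dots,r-1\}$ is *monotone* if changing a coordinate from 0 to 1 never decreases its value. It is *$\epsilon$-far* from monotone if it disagrees with every monotone function on more than an $\epsilon$ fraction of the domain. A *tester* queries $f$ at points of its choice. It must accept monotone functions and reject $\epsilon$-far functions, in each case with probability at least $2/3$.

Goldreich, Goldwasser, Lehman and Ron [GGLR98] introduced this problem and showed that checking $O(rn^3/\epsilon)$ random edges of the hypercube suffices. They asked how far the dependence on $n$ and on $r$ can be reduced. We determine the joint dependence on $n$, $r$ and $\epsilon$ up to a factor $n^{o(1)}$, whenever $2^{-n/3}\le\epsilon=o(1)$. Throughout, $r\ge2$ and

$$M\stackrel{\rm def}{=}\min\{n,\ r\sqrt n\}.$$

### 1.1 Perspective

Two incomparable upper bounds are known. The edge test needs only $O(n/\epsilon)$ queries, for Boolean functions [GGL+00] and for every ordered range [CS13]. Tests that compare more distant points need $\tilde O(\sqrt n/\epsilon^2)$ queries for Boolean functions [KMS18] and $\tilde O(r\sqrt n/\epsilon^2)$ in general [BKR24]. The better dependence on $n$ thus comes with a worse dependence on $\epsilon$. For $\epsilon\le1/\sqrt n$, the edge test has remained the best tester.

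All these testers are *non-adaptive*: they choose their queries before seeing any answer. For Boolean functions and small constant $\epsilon$, adaptivity can save at most a factor $n^{o(1)}$ [CCC+25, Min25]. We show that for smaller $\epsilon$ a single round of adaptivity can save a polynomial factor.

### 1.2 The tester

For $R\subseteq[n]$, let $x^R$ be $x$ with the coordinates in $R$ set to 1, and let $x_R$ be $x$ with these coordinates set to 0. A *probe at $x$ with rate $p$* puts each coordinate in $R$ independently with probability $p$, and queries $f(x^R)$ and $f(x_R)$.

The probe is *active* if one of the two answers differs from $f(x)$. It *exposes a violation* if $f(x^R)<f(x)$ or $f(x_R)>f(x)$.

**Algorithm 1.** Let $J=\lceil\log_2(4n/M)\rceil$, let $p_j=2^{-j}/M$ for $0\le j\le J$, and let $T=\lceil CM/\epsilon\rceil$ for a large absolute constant $C$.

1. Select $T$ independent uniform points. For each selected $x$, query $f(x)$ and make one probe at $x$ with each of the rates $p_0,\dots,p_{J-1}$.
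2. For each active probe of Step 1, say at $x$ with rate $p_j$, schedule $2^{j+1}$ further probes at $x$ with rate $p_{j+1}$. If at most $40JT$ probes are scheduled, perform all of them. Otherwise perform none.
3. Reject if some performed probe exposed a violation, and accept otherwise.

**Theorem 1 (main result).** *For all $n\ge1$, $r\ge2$ and $0<\epsilon<1$, Algorithm 1 is a tester for monotonicity of functions $f:\{0,1\}^n\to\{0,\dots,r-1\}$. It never rejects a monotone function, and it makes*

$$O\!\left(\frac M\epsilon\,\log\frac{2n}{M}\right)$$

*queries in two batches. For Boolean functions and $n\ge2$ this is $O(\sqrt n\log n/\epsilon)$.*

A probe tries many directions at once. It detects a violating edge at $x$ if it flips the right coordinate and the other endpoint keeps its value under the remaining flips. The analysis of [KMS18] lowers the rate for all points until so few are unstable that they can be discarded. This is where the second factor of $1/\epsilon$ arises.

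Algorithm 1 instead recognizes unstable points and spends more on them. A point that needs rate $p_j$ receives $2^j$ probes, and only an $O(2^{-j})$ fraction of points receive them, unless violations are easy to find anyway.

The difficulty is that the tester observes the stability of $x$, while its success depends on the stability of an unknown neighbor of $x$. We resolve this by charging every violating edge to its *less stable* endpoint. The robust isoperimetric inequality of [KMS18, PRW22, BKR24] holds for every way of charging edges to endpoints, and so it applies to this one.

### 1.3 Lower bounds and the power of adaptivity

Let $Q(n,r,\epsilon)$ be the least worst-case number of queries made by a tester, and let $Q^{\rm na}(n,r,\epsilon)$ be the same quantity for non-adaptive testers. Two-sided error is allowed in both.

**Theorem 2.** *There is a constant $c_0>0$ such that for all sufficiently large $n$, all $r\ge2$, and all $2^{-n/3}\le\epsilon\le c_0M/n$,*

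$$Q(n,r,\epsilon)=\Omega(M/\epsilon)\qquad\text{and}\qquad Q^{\rm na}(n,r,\epsilon)=\Omega(n/\epsilon).$$

In this range the edge test is optimal among non-adaptive testers up to a constant factor, and Algorithm 1 is optimal among all testers up to a logarithmic factor. For example, take Boolean functions and $\epsilon=c_0/\sqrt n$. The non-adaptive complexity is $\Theta(n^{3/2})$, while two batches of queries reduce it to $O(n\log n)$.

Larger values of $\epsilon$ require a different construction.

**Theorem 3.** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$, all $r\ge2$, and all $\epsilon\ge c_0M/n$.*

1. *If $\ell$ is an integer with $1\le\ell\le\sqrt{\log n}$ and $\epsilon\le c^\ell$, then*
$$Q(n,r,\epsilon)\ge\frac{c^\ell}{n^{1/\ell}\log n}\cdot\frac M\epsilon .$$
2. *If $\epsilon\le c$, then $Q^{\rm na}(n,r,\epsilon)=\Omega\big(M/(\epsilon^2\log n)\big)$.*

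Item 1 also improves the known dependence on the range at constant distance. For $r=n^{1/4}$ the previous adaptive lower bound was $\Omega(\sqrt n)$ [BBM12]. Item 1 gives $\Omega(n^{3/4-\delta})$ for every $\delta>0$, with $\epsilon$ a constant depending on $\delta$.

Let $\ell$ grow slowly, and use the non-adaptive upper bounds of [CS13, BKR24] quoted in Subsection 1.1. The three theorems then give the following.

**Corollary 4.** *If $r=r(n)\ge2$ and $2^{-n/3}\le\epsilon(n)=o(1)$, then*

$$Q(n,r,\epsilon)=n^{\pm o(1)}\cdot\frac{\min\{n,\ r\sqrt n\}}{\epsilon},\qquad Q^{\rm na}(n,r,\epsilon)=(\log n)^{\pm O(1)}\cdot\frac{\min\{n,\ r\sqrt n/\epsilon\}}{\epsilon}.$$

### 1.4 Open problems

Our adaptive bounds leave a gap of $O(\log n)$ in the range of Theorem 2, and a larger gap in the range of Theorem 3. We also treat only the hypercube. It would be interesting to know whether $\tilde O(\sqrt n/\epsilon)$ queries suffice for Boolean functions on $[m]^n$, with at most a polylogarithmic dependence on $m$.

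### Related Work

The first tester with $o(n)$ queries at constant distance is due to Chakrabarty and Seshadhri [CS16]. Our notion of stability is a variant of the *persistence* of Khot, Minzer and Safra [KMS18].

Adaptivity was known to help for functions of small total influence [CS19], and to save a factor $\log(1/\epsilon)$ on two-dimensional grids [BRY14]. We know of no earlier polynomial gap between the worst-case adaptive and non-adaptive complexities of this problem on the hypercube.

The proof of Theorem 2 uses the communication method of Blais, Brody and Matulef [BBM12], who obtained the bound $\Omega(\min\{n,r^2\})$ for constant $\epsilon$. Its hard functions confine the violations to pairs of adjacent layers, as does the example in [GGLR98, Proposition 4, Item 3]. Hiding the location of the relevant layers was used by Briët et al. [BCGM12] against the restricted class of pair testers.

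Theorem 3 builds on Talagrand's random DNFs [Tal96], which were brought to monotonicity testing in [BB16] and developed in [CWX17]. The multilevel construction and the plan of its analysis are due to Chen, Chen, Cui, Pires and Stockwell [CCC+25]. We run that construction in narrow windows with longer terms and stack several windows. Since the parameters differ, we give a full proof.

### Organization

Section 2 states the two external theorems used in our proofs. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, respectively.

## 2 Preliminaries

We write $|x|$ for the number of ones in $x$, and *layer $t$* for $\{x:|x|=t\}$. An edge of the hypercube is *violating* if $f$ is larger at its lower endpoint than at its upper endpoint. A function is monotone exactly when it has no violating edge.

Let $\mathrm{dist}(f)$ be the least fraction of values that must be changed to make $f$ monotone. Allowing the new values to be real does not change this quantity, since they can be rounded and truncated to the range of $f$. Edges in a single direction are disjoint, so for every $s\in[n]$,

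$$\mathrm{dist}(f)\ \ge\ 2^{-n}\cdot\#\{\text{violating edges in direction }s\}.\tag{1}$$

We also use the standard estimate

$$\binom mt=\Omega\big(2^m/\sqrt m\big)\qquad\text{for }|t-m/2|=O(\sqrt m)\text{ and large }m.\tag{2}$$

**Theorem 5 (Black, Kalemaj and Raskhodnikova [BKR24]).** *There is a constant $\kappa>0$ with the following property. Let $f:\{0,1\}^n\to\mathbb R$, assign each violating edge to one of its endpoints arbitrarily, and let $d(x)$ be the number of edges assigned to $x$. Then, for uniform $x$,*

$$\mathbb E_x\sqrt{d(x)}\ \ge\ \kappa\cdot\mathrm{dist}(f).$$

In [BKR24], edges assigned to lower and to upper endpoints are counted under separate square roots. The form above follows from $\sqrt{a+b}\ge(\sqrt a+\sqrt b)/2$. The Boolean case is due to [KMS18], with a logarithmic loss that was removed in [PRW22].

**Theorem 6 ([KS92, Raz92]).** *Suppose Alice holds $\alpha\in\{0,1\}^m$ and Bob holds $\beta\in\{0,1\}^m$. Every public-coin protocol that decides, with error at most $0.4$, whether $\alpha_i=\beta_i=1$ for some $i$ communicates $\Omega(m)$ bits.*

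For both lower bounds we assume that $n$ is large and set

$$k=\min\{r-1,\ \lfloor\sqrt n/4\rfloor\},\qquad\text{so that}\qquad M/8\le k\sqrt n\le M.\tag{3}$$

The hard functions take values in $\{0,\dots,k\}$.

## 3 Proof of the Main Result

A *trial* consists of choosing one uniform point, making its probes from Step 1, and performing all the probes that these schedule, regardless of the limit in Step 2. The choice of $J$ gives

$$\frac1{8n}<p_J\le\frac1{4n}.$$

Theorem 1 rests on two lemmas. The first bounds the success probability of a trial, and the second controls its cost.

**Lemma 7 (success of a trial).** *A trial exposes a violation with probability at least $\kappa\cdot\mathrm{dist}(f)/(32M)$.*

**Lemma 8 (active probes are rare).** *Consider a probe with rate $p$ at a uniform point, and let $v$ be the probability that it exposes a violation. Then it is active with probability at most $r(p\sqrt n+v)$.*

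We first derive the theorem from them.

**Proof of Theorem 1.** The algorithm rejects only after seeing a pair that contradicts monotonicity. It makes $O(JT)$ queries, one batch in Step 1 and one in Step 2. It remains to show that it rejects an $\epsilon$-far function $f$ with probability at least $2/3$.

Let $v_j$ be the probability that a probe with rate $p_j$ at a uniform point exposes a violation.

*Case 1: $v_j>p_j\sqrt n$ for some $j<J$.* Then $v_j>1/(8\sqrt n)$. Since $T\ge C\sqrt n$, Step 1 exposes a violation with probability at least $1-e^{-C/8}\ge2/3$.

*Case 2: $v_j\le p_j\sqrt n$ for all $j<J$.* We claim that each probe of Step 1 schedules at most 4 probes in expectation. If $M=n$, then $J=2$ and this is immediate. Otherwise $M=r\sqrt n$, and by Lemma 8 the expectation for rate $p_j$ is at most

$$2^{j+1}\cdot2r\sqrt n\,p_j=4.$$

By Markov's inequality, the limit in Step 2 is exceeded with probability at most $1/10$. Without the limit, the algorithm would perform $T$ independent trials. By Lemma 7, all of them fail with probability at most $e^{-\kappa C/32}\le1/10$. Hence the algorithm rejects with probability at least $4/5$. ∎

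### 3.1 The success probability of a trial

Call $x$ *$j$-stable* if a probe at $x$ with rate $p_j$ is active with probability at most $1/4$. Every point is $J$-stable, because $R$ is nonempty with probability at most $np_J\le1/4$.

The *depth* of $x$ is the least $j\ge0$ such that $x$ is $j'$-stable for all $j\le j'\le J$. We do not assume that stability is monotone in the rate. The definition directly gives the two facts we need:

- A point of depth at most $j$ is $j$-stable.
- A point of depth $j\ge1$ is not $(j-1)$-stable.

**Proof of Lemma 7.** Assign each violating edge to its endpoint of larger depth, breaking ties arbitrarily. Fix a point $x$ of depth $j$. Let $I$ be the set of directions of the edges assigned to $x$, and suppose that $d=|I|\ge1$.

**Claim 7.1.** *A probe at $x$ with rate $p_j$ exposes a violation with probability at least $\frac14\min\{1,p_jd\}$.*

*Proof.* Let $E$ be the event that the probe exposes a violation. Fix $i\in I$, and let $y$ be the neighbor of $x$ in direction $i$. The depth of $y$ is at most $j$, so $y$ is $j$-stable.

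Suppose that $y$ lies above $x$, so that $f(y)<f(x)$. If $i\in R$, then $x^R=y^R$. Moreover, $y^R$ does not depend on whether $i\in R$, because $y_i=1$. Therefore

$$\Pr[E\mid i\in R]\ \ge\ \Pr[f(y^R)=f(y)]\ \ge\ 3/4.$$

If $y$ lies below $x$, the same argument applies to $x_R$ and $y_R$.

Let $X=|R\cap I|$ and $\lambda=p_jd$. Summing over $i\in I$ gives $\mathbb E[X\mathbf 1_E]\ge3\lambda/4$. Also $\mathbb E[X^2]\le\lambda+\lambda^2$. By the Cauchy–Schwarz inequality,

$$\Pr[E]\ \ge\ \frac{(3\lambda/4)^2}{\lambda+\lambda^2}\ =\ \frac9{16}\cdot\frac\lambda{1+\lambda}\ \ge\ \frac14\min\{1,\lambda\}.\qquad\square$$

Put $a=\min\{1,d/M\}$. If $j=0$, then by the claim the probe with rate $p_0$ in Step 1 exposes a violation with probability at least $a/4$.

If $j\ge1$, the probe with rate $p_{j-1}$ is active with probability more than $1/4$. In that case the trial makes $2^j$ fresh probes with rate $p_j$. Since $2^j\min\{1,p_jd\}\ge a$, at least one of them exposes a violation with probability at least $1-e^{-a/4}\ge a/8$.

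In both cases a trial at $x$ succeeds with probability at least $a/32$. Now $\sqrt d\le d$ and $\sqrt d\le\sqrt n\le M$, so $a\ge\sqrt d/M$. The lemma follows by averaging over $x$ and applying Theorem 5. ∎

### 3.2 The probability of an active probe

**Proof of Lemma 8.** For every $x$ and $R$,

$$\mathbf 1[\text{the probe is active}]\ \le\ f(x^R)-f(x_R)+r\cdot\mathbf 1[\text{the probe exposes a violation}].\tag{4}$$

Indeed, if a violation is exposed, the right side is at least $-(r-1)+r=1$. Otherwise $f(x_R)\le f(x)\le f(x^R)$, and an active probe makes one of these inequalities between integers strict.

For uniform $x$, the bits of $x^R$ are independent with mean $(1+p)/2$, and those of $x_R$ are independent with mean $(1-p)/2$. Call these distributions $\mu^+$ and $\mu^-$. Then

$$\rho:=\sum_z\sqrt{\mu^+(z)\mu^-(z)}=(1-p^2)^{n/2}.$$

Their total variation distance is at most $\sqrt{1-\rho^2}\le p\sqrt n$. Hence $\mathbb E[f(x^R)-f(x_R)]\le rp\sqrt n$, and taking expectations in (4) proves the lemma. ∎

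## 4 Lower Bounds for Small Distance

In this section we prove Theorem 2 by a reduction from the problem in Theorem 6.

### 4.1 The construction

Write $x=(z,y)$, where $z$ has $n_1=\lfloor n/2\rfloor$ bits and $y$ has $n_2=n-n_1$ bits. Let $1\le K\le2^{n/3}$ be an integer. Give every $z$ a label $(g(z),h(z))\in[K]\times\mathbb Z_3$, distributing the strings of each weight as evenly as possible among the $3K$ labels.

For $\alpha,\beta\in\{0,1\}^{K\times n_2}$, define

$$\varphi(z,y)=h(z)+\sum_{i=1}^{n_2}\big(\alpha_{g(z),i}+\beta_{g(z),i}\big)y_i\pmod3 .$$

Let $B=\lfloor\sqrt n/(2k)\rfloor$, and let $L$ be one of the $B$ numbers $\lceil n/2\rceil+2kb$ with $0\le b<B$. The *slab* consists of layers $L,\dots,L+2k-1$. Different values of $L$ give disjoint slabs.

Let $f=0$ below the slab and $f=k$ above it. For $0\le j<k$, define $f$ as follows.

- On layer $L+2j$, let $f(z,y)=j+1$ if $|z|$ is even and $\varphi(z,y)=0$. Otherwise let $f(z,y)=j$.
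- On layer $L+2j+1$, let $f(z,y)=j$ if $|z|$ is even and $\varphi(z,y)=2$. Otherwise let $f(z,y)=j+1$.

**Lemma 9.** *There is a constant $0<c_1\le1$ such that the following holds for every choice of $L$. If $\alpha$ and $\beta$ have no common 1, then $f$ is monotone. Otherwise $\mathrm{dist}(f)\ge c_1k/(K\sqrt n)$.*

**Proof.** Layers $L+2j$ and $L+2j+1$ take values in $\{j,j+1\}$, so every violating edge joins two such layers. Both of its endpoints must have even $|z|$. They therefore have the same $z$ and differ in some $y_i$. Along the edge $\varphi$ goes from 0 to 2, which forces $\alpha_{g(z),i}=\beta_{g(z),i}=1$. This proves the first assertion.

Now suppose $\alpha_{g,s}=\beta_{g,s}=1$. Fix $j$, an even $t$ with $|t-n_1/2|\le\sqrt n$, and a string $y$ with $y_s=0$ and $|y|=L+2j-t$. Exactly one of the three labels with first entry $g$ makes $\varphi(z,y)=0$. By (2) we have $\binom{n_1}t\ge3K$, so at least $\binom{n_1}t/(6K)$ strings $z$ of weight $t$ carry that label. For each of them, the edge at $(z,y)$ that flips $y_s$ is violating.

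There are $\Omega(\sqrt n)$ choices of $t$. By (2), the number of violating edges in this direction is at least

$$\sum_{j<k}\sum_t\frac1{6K}\binom{n_1}t\binom{n_2-1}{L+2j-t}=\Omega\!\left(\frac{k\,2^n}{K\sqrt n}\right).$$

The lemma follows from (1). ∎

### 4.2 The reduction

**Proof of Theorem 2.** Let $c_0=c_1/16$ and

$$K=\left\lfloor\frac{c_1k}{2\epsilon\sqrt n}\right\rfloor .$$

By (3) and the assumptions on $\epsilon$, we have $1\le K\le2^{n/3}$. By Lemma 9, $f$ is $\epsilon$-far from monotone if $\alpha$ and $\beta$ have a common 1, and is monotone otherwise.

Alice and Bob simulate a $q$-query tester on $f$ using public coins. To answer a query they exchange their two contributions to $\varphi$, which takes four bits. Theorem 6 gives

$$q=\Omega(Kn)=\Omega(k\sqrt n/\epsilon)=\Omega(M/\epsilon).$$

If the tester is non-adaptive, the players also choose $L$ uniformly using public coins. Queries outside the slab require no communication. The queries are independent of $L$, so with probability at least $19/20$ no more than $20q/B$ of them fall in the slab. If more do, the players answer arbitrarily without communicating.

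This protocol errs with probability at most $1/3+1/20<0.4$ and uses at most $80q/B$ bits. Since $B\ge\sqrt n/(4k)$, we get $q=\Omega(BKn)=\Omega(n/\epsilon)$. ∎

## 5 Lower Bounds for Larger Distance

We now prove Theorem 3. We define two random functions, state three lemmas about them, and derive the theorem before proving the lemmas.

### 5.1 The construction

Let $\ell\ge1$ and $w\ge2$ be integers with $\ell\le\sqrt{\log n}$ and $kw\le\sqrt n$. Put

$$W=\left\lfloor\frac n{5w}\right\rfloor,\qquad B=\left\lfloor\frac{\sqrt n}{kw}\right\rfloor,\qquad\gamma=\frac14\cdot16^{-2\ell}.$$

Let $L$ be one of the $B$ numbers $\lceil n/2\rceil+ikw$ with $0\le i<B$. For $0\le j<k$, *window $j$* consists of the $w$ layers starting at $L+jw$. The slab is the union of the $k$ windows. As before, the $B$ possible slabs are disjoint.

Fix a window. For $b\in\{0,1\}$, let $n_b(x)$ be the number of coordinates of $x$ equal to $b$, and let $m_b$ be its maximum over the window. Define

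$$\theta_b=(m_b/n)^W,\qquad N_b=\lfloor1/(2\theta_b)\rfloor .$$

We have $0.4n\le m_b\le0.6n$. Hence $\theta_b\le1/2$ and $1/4\le N_b\theta_b\le1/2$. Also, for $x$ in the window,

$$(n_b(x)/m_b)^W\ge1-\frac{wW}{0.4n}\ge\frac12.$$

It follows that

$$\frac18\ \le\ N_b\left(\frac{n_b(x)}n\right)^W\ \le\ N_b\theta_b\ \le\ \frac12.\tag{5}$$

Each window has its own independent random tree of depth $2\ell$. A node at depth $t\ge1$ has *type* $t\bmod2$. An internal node whose children have type $b$ has $N_b$ children. Every non-root node $v$ carries an independent uniform tuple $\tau_v\in[n]^W$. A point $x$ *satisfies* a node $v$ of type $b$ if $x_i=b$ for every entry $i$ of $\tau_v$.

A point $x$ of the window starts at the root. At an internal node whose children have type $b$, it proceeds as follows.

- If $x$ satisfies no child, it stops with output $1-b$.
- If $x$ satisfies two or more children, it stops with output $b$.
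- If $x$ satisfies exactly one child, it moves to that child.

We say that $x$ *reaches* the nodes that it visits.

Every leaf $u$ has an independent uniform bit $\sigma_u$. One uniform coordinate $s\in[n]$, independent of everything else, is shared by all windows. A point $x$ that reaches the leaf $u$ has output $\sigma_u$ in the function $f_{\rm yes}$, and output $\sigma_u\oplus x_s$ in the function $f_{\rm no}$.

In window $j$, the value of either function is $j$ plus the output. Both functions equal 0 below the slab and $k$ above it.

Now run a deterministic algorithm on $f_{\rm yes}$. For a node $v$, let $D_v$ be the set of coordinates on which some two queries reaching $v$ disagree. Let $D$ be the union of the sets $D_u$ over all leaves $u$ of all the trees. The next three lemmas hold for every fixed $L$.

**Lemma 10.** *The function $f_{\rm yes}$ is always monotone. There is a constant $c_2>0$ such that, with probability at least $\gamma$,*

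$$\mathrm{dist}(f_{\rm no})\ge c_2\gamma kw/\sqrt n.$$

**Lemma 11.** *The probabilities with which a deterministic algorithm rejects $f_{\rm yes}$ and $f_{\rm no}$ differ by at most $\mathbb E|D|/n$.*

**Lemma 12.**

1. *If the algorithm makes $q\le n$ queries, then*
$$\frac{\mathbb E|D|}n\le\frac1n+\frac{10\,\ell\,q^{1+1/\ell}\ln n}W.$$
2. *If the algorithm is non-adaptive and $q$ of its queries lie in the slab, then*
$$\frac{\mathbb E|D|}n\le\frac1n+\frac{10\,q\ln n}W.$$

**Proof of Theorem 3.** Set

$$w=1+\left\lceil\frac{\epsilon\sqrt n}{c_2\gamma k}\right\rceil .$$

For small enough $c$, the assumption $\epsilon\le c^\ell$ implies $\epsilon\le c_2\gamma/2$. Then $kw\le2k+\sqrt n/2\le\sqrt n$, as the construction requires. Since $\epsilon\ge c_0M/n\ge c_0k/\sqrt n$, we also have $w=O(\epsilon\sqrt n/(\gamma k))$. Therefore

$$W=\Omega(\gamma M/\epsilon)\qquad\text{and}\qquad B=\Omega(\gamma/\epsilon).\tag{6}$$

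Repeat a given tester $O(\ell)$ times and take the majority, so that its error is at most $\gamma/4$. Let $q$ be the resulting number of queries. By Lemma 10, $f_{\rm no}$ is $\epsilon$-far with probability at least $\gamma$. So the repeated tester rejects $f_{\rm no}$ with probability at least $3\gamma/4$, and it rejects $f_{\rm yes}$ with probability at most $\gamma/4$.

*Item 1.* Fix $L$, and fix the tester's coins so that the two rejection probabilities still differ by at least $\gamma/2$. For large $n$ we have $\gamma\ge4/n$. If $q\le n$, Lemmas 11 and 12 give

$$q\ \ge\ \frac{\gamma W}{40\,\ell\,n^{1/\ell}\ln n}.$$

This also holds if $q>n$, because $W\le n$. Item 1 follows from (6) after dividing by the $O(\ell)$ repetitions, since $\gamma^2/\ell^2=2^{-O(\ell)}$.

*Item 2.* Take $\ell=1$, so that $\gamma$ is a constant, and choose $L$ uniformly. Fix the tester's coins so that the difference in rejection probabilities, averaged over $L$, is at least $\gamma/2$. On average at most $q/B$ queries lie in the slab. Averaging Lemmas 11 and 12 over $L$ gives

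$$\frac\gamma2\le\frac1n+\frac{10\,q\ln n}{BW}.$$

By (6), $q=\Omega\big(M/(\epsilon^2\log n)\big)$. ∎

### 5.2 Monotonicity and distance

**Proof of Lemma 10.** We show by induction from the leaves that in $f_{\rm yes}$ the output obtained by starting at any node is a monotone function on the window. At a leaf it is constant.

If the children have type 1, the set of satisfied children can only grow as $x$ increases. The output is 0 when this set is empty, and 1 when it has at least two elements. When it is a singleton for two comparable points, it is the same singleton, and the induction hypothesis applies. Type 0 is symmetric. Window $j$ takes values in $\{j,j+1\}$, so $f_{\rm yes}$ is monotone on the whole cube.

For $f_{\rm no}$, fix $s$ and an edge in direction $s$ with both endpoints in one window. Suppose both endpoints reach a node whose children have type $b$. Name the endpoints $x,x'$ so that $n_b(x)<n_b(x')$. Every child satisfied by $x$ is also satisfied by $x'$. By (5), both move to the same child with probability

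$$N_b\left(\frac{n_b(x)}n\right)^W\left(1-\Big(\frac{n_b(x')}n\Big)^W\right)^{N_b-1}\ \ge\ \frac18\cdot\frac12 .$$

Thus they reach a common leaf $u$ with probability at least $16^{-2\ell}$. The edge is then violating if $\sigma_u=1$. So it is violating with probability at least $2\gamma$.

Let $Z$ be the fraction of such edges that are violating. Since $Z\le1$ and $\mathbb EZ\ge2\gamma$, we have $\Pr[Z\ge\gamma]\ge\gamma$. By (2), there are $\Omega(k(w-1)2^n/\sqrt n)$ such edges. As $w-1\ge w/2$, the lemma follows from (1). ∎

### 5.3 Indistinguishability

**Proof of Lemma 11.** Use the same trees in both runs, and give each leaf $u$ an independent uniform bit $\xi_u$. Reveal $\sigma_u$ only when a query first reaches $u$. If that query is $x$, set $\sigma_u=\xi_u$ in the run on $f_{\rm yes}$, and $\sigma_u=\xi_u\oplus x_s$ in the run on $f_{\rm no}$. In each run the revealed bit is uniform and independent of the past, so both runs have the correct distribution.

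A query $x'$ reaching $u$ now has output $\xi_u$ in the first run and $\xi_u\oplus x_s\oplus x'_s$ in the second. All other answers agree. Hence the runs coincide unless $s\in D$. The run on $f_{\rm yes}$ is independent of $s$, so this event has probability $\mathbb E|D|/n$. ∎

**Proof of Lemma 12.** Let $\Delta=5(n/W)\ln n$. For every set $A\subseteq[n]$ and every $t\ge1$,

$$|A|\le m_b-\Delta t\quad\Longrightarrow\quad(|A|/n)^W\le\theta_b\,e^{-W\Delta t/n}=\theta_b\,n^{-5t}.\tag{7}$$

*Item 1.* For a node $v$, let $V_v\subseteq[q]$ be the set of times at which the query reaches $v$. For a non-root node $v$, let $P_v$ be the set of times at which the query reaches the parent of $v$ and satisfies $v$.

Suppose $v$ has type $b$ and $P_v\ne\emptyset$. Let $A_v$ be the set of coordinates on which all queries made at times in $P_v$ equal $b$. Call such a node *bad* if

$$|A_v|<m_b-\Delta|P_v|.$$

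**Claim 12.1.** *With probability at least $1-1/n$, no node is bad.*

*Proof.* Fix a node $v$ of type $b$ with parent $u$, and fix all random choices except $\tau_v$. Whether $u$ is ever reached does not depend on $\tau_v$, because $\tau_v$ affects no answer before the first visit to $u$. If $u$ is never reached, $v$ is not bad.

For a nonempty $S\subseteq[q]$, consider the hypothetical run in which a query that reaches $u$ at time $t$ is treated as satisfying $v$ exactly when $t\in S$. This run does not depend on $\tau_v$. Let $A(S)$ be the set of coordinates on which all its queries at times in $S$ equal $b$.

If $P_v=S$, then the real run equals the hypothetical run. In that case $A_v=A(S)$ and $\tau_v\in A(S)^W$. By (7), the probability that $P_v=S$ and $v$ is bad is therefore at most $\theta_bn^{-5|S|}$.

There are at most $q^t\le n^t$ sets $S$ of size $t$. Summing over $S$ and averaging over the fixed choices gives

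$$\Pr[v\text{ is bad}]\ \le\ \Pr[V_u\ne\emptyset]\cdot2\theta_b\,n^{-4}.$$

By (5), the sum over all children of $u$ is at most $\Pr[V_u\ne\emptyset]\cdot n^{-4}$. At most $2\ell q\le2n^2$ internal nodes are reached in any run. The sum over all $u$ is thus at most $2n^{-2}\le1/n$. $\square$

**Claim 12.2.** *If no node is bad, then $|D|\le2\Delta\,\ell\,q^{1+1/\ell}$.*

*Proof.* Let $v$ be a reached node of depth at least 2, with parent $u$ and grandparent $g$. Then

$$V_v\subseteq P_v\subseteq V_u\subseteq P_u\subseteq V_g .$$

The nodes $u$ and $v$ have opposite types. All queries reaching $v$ therefore equal 0 on one of the sets $A_u,A_v$ and equal 1 on the other. These two sets are disjoint, and both avoid $D_v$. Since $m_0+m_1\ge n$,

$$|D_v|\ \le\ n-|A_u|-|A_v|\ \le\ \Delta(|P_u|+|P_v|)\ \le\ 2\Delta|V_g|.\tag{8}$$

Call a reached node $v$ of even depth at least 2 *heavy* if its grandparent $g$ satisfies $|V_g|\le q^{1/\ell}|V_v|$. On the path to a reached leaf, the numbers of visits at depths $0,2,\dots,2\ell$ lie between 1 and $q$. So this path contains a heavy node $v$, and the disagreement set of the leaf is contained in $D_v$.

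Each query reaches at most $\ell$ heavy nodes. By (8),

$$|D|\ \le\sum_{v\text{ heavy}}2\Delta\,q^{1/\ell}|V_v|\ \le\ 2\Delta\,\ell\,q^{1+1/\ell}.\qquad\square$$

Item 1 follows from the two claims and the bound $|D|\le n$.

*Item 2.* If $q>n$, the asserted bound exceeds 1, so assume $q\le n$. The queries are now fixed in advance.

Consider two queries in the same window at Hamming distance more than $2\Delta$. They have at most $m_1-\Delta$ common ones. By (5) and (7), they satisfy a common child of the root with probability at most $n^{-5}$.

Hence, except with probability $q^2n^{-5}\le1/n$, every two queries that reach a common leaf are within distance $2\Delta$. In that case, comparing each query with the first one to reach its leaf gives $|D|\le2\Delta q$. This proves Item 2. ∎
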